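\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hr}{\hat{\rho}}

\begin{document}
\title{Optimal Prefactors for Mismatched and Erasure Decoding on a Class of Product-Form Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a decoding metric can preserve the reliability function and yet change the subexponential prefactor of the best code. We consider regular discrete memoryless channels that factorize on their support and have two outputs with strictly nested sets of feasible inputs, such as the Z-channel. The results hold at almost every rate between the critical rate and capacity for which the optimal input distribution is unique and has full support. For metrics that factorize on the same support, the optimal prefactor has order $n^{-1/2}$ if the metric is equivalent to a non-positive power of the likelihood, and $n^{-(1+\hr)/2}$ otherwise, where $-\hr$ is the slope of the reliability function. Erasure decoding produces every order in between: limiting undetected errors to a fraction $\delta$ of the error budget gives the order $n^{-(1+\hr)/2}\min\{\log(e/\delta),\sqrt n\}^{\hr}$. The converse applies to all codes and rests on a Sperner-type chain argument. Under the corresponding assumption on the capacity-achieving input, it also shows that erasures-only decoding loses exactly the $\frac12\log n$ term of the normal approximation.
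\end{abstract}

\section{Introduction}

Above the critical rate, the best codes for a discrete memoryless channel (DMC) have error probability $\alpha(n,R)e^{-nE(R)}$, where the exponent $E(R)$ is known \cite{Gallager,SGB} and the prefactor $\alpha(n,R)$ is subexponential. Two orders of the prefactor recur, beginning with the work of Elias \cite{Elias} and Dobrushin \cite{Dobrushin}. Writing $\hr=-E'(R)$, they are $n^{-(1+\hr)/2}$ for \emph{regular} channels, and $n^{-1/2}$ for \emph{irregular} channels, on which all codewords that can produce a given output are equally likely. Altu\u{g} and Wagner proved these orders achievable \cite{AWrc}, and optimal for symmetric channels \cite{AWsym}. Converses for constant-composition codes appear in \cite{AWsp,Nakiboglu}, and exact asymptotics for random codes in \cite{Honda}.

Scarlett, Martinez and Guill\'en i F\`abregas \cite{SMG} obtained the same two orders for i.i.d.\ random codes with a mismatched decoder. In their theorem regularity depends on the metric, so a regular channel can be decoded in an irregular way. A change of metric generally changes the i.i.d.\ exponent as well, however, and this hides any effect on the prefactor. We therefore ask the following. If the code is chosen to suit the metric, can mismatch cost nothing in the exponent and still cost a power of $n$? If so, does anything lie between the two orders?

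The natural setting is that of channels that factorize on their support. Csisz\'ar and Narayan \cite{CN}, extending a result of Pinsker and Sheverdyaev \cite{PS} for acyclic channels, showed that capacity is then achieved by the erasures-only decoder, which answers only when a single codeword could have produced the output. For a class of such channels we answer both questions, with upper and lower bounds that match up to a constant factor. Theorem~\ref{thm:metric} shows that a factorizing metric costs either a constant or exactly the order $n^{\hr/2}$, and says which. Theorem~\ref{thm:erasure} shows that the erasure decoding problem of Forney \cite{Forney} fills the whole range between the two prefactors. Theorem~\ref{thm:third} is a counterpart at fixed error probability.

The closest earlier results concern a restricted code or an irregular channel. A loss in the third-order term for constant-composition codes was identified in \cite{SMGcc}, and the converse in \cite{AWsym} exploits irregularity of the channel. Here the channel is regular, the code is arbitrary, and the loss is due to the decoder alone. Erasure decoding was studied to second order in \cite{TM}. Erasures-only capacity is related to Sperner capacity in the low-noise limit \cite{BLS}. Our use of Sperner theory is different: we apply the chain method of Lubell \cite{Lubell}, in the form that excludes only nearby comparable pairs \cite{Katona}, to the output space of a fixed noisy channel.

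\subsection{Notation}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $\hat P_{\bx}$ is the type of $\bx$. A superscript $n$ denotes a product over the $n$ letters for distributions, channels and metrics, and a sum over the letters for the functions $h$, $u$ and $i_\rho$ defined below. The output distribution of a channel $V$ with input $P$ is $PV$.

The symbols $K$ and $c$ stand for positive constants that may change from line to line. Bounds are asserted for all sufficiently large $n$. Neither the constants nor the threshold on $n$ depend on the code, or on the parameters $\delta$, $T$, $t$ and $\theta$ used below. We write $f_n\asymp g_n$ if $cg_n\le f_n\le Kg_n$.

\section{Statement of Main Results}

Let $W$ be a DMC with finite alphabets $\X$ and $\Y$, and assume that each set $\X(y)=\{x:W(y|x)>0\}$ is non-empty. A word $\bx$ is \emph{feasible} for $\by$ if $W^n(\by|\bx)>0$. We impose three conditions on the channel.
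\begin{itemize}
\item[(A1)] \emph{Product form:} $W(y|x)=e^{h(x)}B(y)$ for all $x\in\X(y)$, for some functions $h$ and $B$.
\item[(A2)] \emph{Regularity:} $h$ is non-constant on some $\X(y)$.
\item[(A3)] \emph{Nesting:} there are outputs $a$ and $b$ with $\X(a)\subsetneq\X(b)$.
\end{itemize}

Define
\begin{gather}
E_0(P,\rho)=-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\\
E_0(\rho)=\max_PE_0(P,\rho),\qquad E(R)=\sup_{\rho\ge0}\,\{E_0(\rho)-\rho R\}.
\end{gather}
Let $C$ be the capacity, and let $R_{\rm cr}$ be the infimum of the rates at which $E$ is finite and has right derivative greater than $-1$. On $(R_{\rm cr},C)$, the function $E$ is the reliability function. We consider rates in this interval that satisfy two conditions.
\begin{itemize}
\item[(B1)] $E(R+\xi)=E(R)-\hr\,\xi+O(\xi^2)$ as $\xi\to0$, for some $\hr$, which then lies in $(0,1)$.
\item[(B2)] $E_0(\cdot,\hr)$ has a unique maximizer $Q$, and $Q$ has full support.
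\end{itemize}
Since $E$ is convex, (B1) holds for almost every $R\in(R_{\rm cr},C)$. For binary inputs, (B2) is automatic.

A code has $M=\lceil e^{nR}\rceil$ equiprobable codewords $\bx^{(1)},\dots,\bx^{(M)}$, and a decoder returns a message or an erasure. Let $p_e$ be the probability that the transmitted message is not returned, and $p_u$ the probability that a wrong message is returned.

The decoder with metric $q\ge0$ maximizes $q^n(\bx^{(m)},\by)$ over $m$ and breaks ties uniformly. As in \cite{SMG}, we require that $q(x,y)>0$ if and only if $W(y|x)>0$. We say that $q$ has \emph{product form} if $q(x,y)=e^{u(x)}B'(y)$ for all $x\in\X(y)$. We say that $q$ is \emph{equivalent to $W^\tau$} if, for each $y$, the ratio $q(x,y)/W(y|x)^\tau$ is constant on $\X(y)$. Let $p^*(n,R;q)$ be the minimum of $p_e$ over all codebooks under this decoder.

\begin{thm}\label{thm:metric}
Assume (A1)--(A3) and (B1)--(B2), and let $q$ have product form. Then
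\begin{equation}
p^*(n,R;q)\,e^{nE(R)}\asymp
\begin{cases}
n^{-\frac12} & \text{if $q$ is equivalent to $W^\tau$ for some $\tau\le0$},\\
n^{-\frac12(1+\hr)} & \text{otherwise.}
\end{cases}
\end{equation}
\end{thm}

For $\delta\in[0,1]$, let $p^*_\delta(n,R)$ be the infimum of all $p$ for which some code and decoder satisfy $p_e\le p$ and $p_u\le\delta p$. Thus $\delta=1$ corresponds to maximum-likelihood (ML) decoding, and $\delta=0$ to erasures-only decoding.

\begin{thm}\label{thm:erasure}
Assume (A1)--(A3) and (B1)--(B2). Then, uniformly in $\delta\in[0,1]$,
\begin{equation}\label{eq:main}
p^*_\delta(n,R)\asymp\frac{\lambda^{\hr}}{n^{\frac12(1+\hr)}}\,e^{-nE(R)},\qquad\text{where }\lambda=\min\Big\{\log\frac e\delta,\sqrt n\Big\}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:third}
Assume (A1)--(A3), and that the capacity-achieving input distribution is unique and has full support. Let $\sigma^2$ be the channel dispersion, and fix $\epsilon\in(0,1)$. The largest size $M_0^*(n,\epsilon)$ of a code with $p_e\le\epsilon$ and $p_u=0$ satisfies
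\begin{equation}
\log M_0^*(n,\epsilon)=nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+O(1).
\end{equation}
\end{thm}

The proofs are given in Section~\ref{sec:proofs}.

The results cover every regular product-form channel with an output that is reachable from all inputs, subject to the stated conditions on the rate and input distribution. They also cover regular channels whose bipartite transition graph is acyclic. On an acyclic graph, the channel and \emph{every} admissible metric have product form, and (A3) follows from the other assumptions (see the Appendix). Theorem~\ref{thm:metric} then classifies all metrics allowed in \cite{SMG}.

For example, on the Z-channel with $W(0|0)=1$ and $0<W(0|1)<1$, the best code attains the regular order if and only if $q(0,0)>q(1,0)$. If $q(0,0)<q(1,0)$, the metric is regular in the sense of \cite{SMG}, and yet the best code has the irregular order.

The upper bound in Theorem~\ref{thm:erasure} for $\delta=1$ is that of \cite{AWrc}. For smaller $\delta$, the price of detecting errors is only polylogarithmic in $1/\delta$. Taking $\delta=1/n$ costs a factor $(\log n)^{\hr}$, and taking $\delta=e^{-n^\nu}$ with $0<\nu\le\frac12$ costs $n^{\nu\hr}$. Any further reduction of $\delta$ costs at most a constant. Under the assumptions of Theorem~\ref{thm:third}, ML decoding has an additional term $\frac12\log n$ \cite{Thesis,TT}, so erasures-only decoding loses exactly this term.

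We do not know whether (A3) can be removed. For admissible metrics that are not of product form, our bounds only place the prefactor between the two orders of Theorem~\ref{thm:metric}.

\section{Proofs of Theorems \ref{thm:metric}--\ref{thm:third}}\label{sec:proofs}

For $\rho>0$, let $s=\frac1{1+\rho}$, let $Q_\rho$ maximize $E_0(\cdot,\rho)$, and define
\begin{gather}
i_\rho(x,y)=\log\frac{W(y|x)^s}{\sum_{\bar x}Q_\rho(\bar x)W(y|\bar x)^s},\qquad
\mu_\rho(y)=e^{E_0(\rho)}\Big(\sum_{\bar x}Q_\rho(\bar x)W(y|\bar x)^s\Big)^{1+\rho},\\
V_\rho(y|x)=\mu_\rho(y)e^{i_\rho(x,y)},\qquad r_P(\rho)=\sum_{x,y}P(x)V_\rho(y|x)\,i_\rho(x,y).
\end{gather}
We use these only when $Q_\rho$ has full support. Then $Q_\rho V_\rho=\mu_\rho$, and on the support of $W$ we have
\begin{equation}\label{eq:tilt}
W=V_\rho\,e^{\rho i_\rho-E_0(\rho)},\qquad \log\frac W{\mu_\rho}=(1+\rho)i_\rho-E_0(\rho).
\end{equation}
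For a positive distribution $\mu$ on $\Y$, put $\gamma(\mu)=\log\frac{B(a)\mu(b)}{B(b)\mu(a)}$. By (A1) and (A3), every $x\in\X(a)$ satisfies
\begin{equation}\label{eq:gamma}
i_\rho(x,a)-i_\rho(x,b)=s\gamma(\mu_\rho)=\log\frac{\sum_{\bar x\in\X(b)}Q_\rho(\bar x)e^{sh(\bar x)}}{\sum_{\bar x\in\X(a)}Q_\rho(\bar x)e^{sh(\bar x)}}>0.
\end{equation}
In particular, $i_\rho(x,Y)$ has positive variance under $V_\rho(\cdot|x)$ for these $x$.

Section~\ref{sec:prelim} collects four lemmas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorems~\ref{thm:metric} and~\ref{thm:erasure}, and Section~\ref{sec:third} adapts the arguments to Theorem~\ref{thm:third}.

\subsection{Preliminary Results}\label{sec:prelim}

The first lemma records standard estimates for sums.

\begin{lem}\label{lem:sum}
Let $S=Z_1+\dots+Z_n$, where the $Z_j$ are independent and uniformly bounded, and fix $c_0>0$.
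\begin{enumerate}
\item If $S$ is real and $\mathrm{Var}[S]\ge c_0n$, then $S$ lies in any given unit interval with probability at most $K/\sqrt n$.
\item Under the same hypothesis, for each $K_0$ there is a constant $L$ such that $\PP[t-L<S\le t]\ge1/\sqrt n$ whenever $|t-\EE[S]|\le K_0\sqrt n$.
\item Let $S$ take values in $\mathbb R^2$, and fix linearly independent vectors $v_1,v_2$. Suppose there are disjoint index sets $J_1,J_2$ of size at least $c_0n$ such that, for $j\in J_l$, the variable $Z_j$ has two atoms of mass at least $c_0$ that differ by $v_l$. Then $S$ lies in any given unit square with probability at most $K/n$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By the Berry--Esseen theorem, the probability of an interval differs from its Gaussian value by at most $K/\sqrt n$. This gives the first part. It also gives the lower bound $(cL-K)/\sqrt n$ in the second part, for $L\le\sqrt n$.

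For the third part, generate each $Z_j$ with $j\in J_1\cup J_2$ as a mixture that, with probability $2c_0$, is uniform on the two atoms. Except with probability $e^{-cn}$, this component is selected at least $c_0^2n$ times in each $J_l$. Given the selections and all other summands, $S=z+N_1v_1+N_2v_2$, where $z$ is fixed and $N_1,N_2$ are independent symmetric binomial variables. A unit square corresponds to at most $K$ values of $(N_1,N_2)$, and each has probability at most $K/n$.
\end{IEEEproof}

The next lemma lets us treat codewords of all types. Let $E_{\rm sp}(P,R)=\min_{V:I(P,V)\le R}D(V\|W|P)$.

\begin{lem}\label{lem:tilt}
Under (B1)--(B2), we have $E(R)=E_0(\hr)-\hr R$. Moreover, there exist $\eta>0$ and a closed interval $\mathcal I\subset(0,1)$ with $\hr$ in its interior such that:
\begin{enumerate}
\item On $\mathcal I$, the maximizer $Q_\rho$ can be chosen continuously differentiable and of full support, and $V_\rho$ is a channel.
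\item $E_0(\rho)-\rho R\le E(R)-c(\rho-\hr)^2$ for $\rho\in\mathcal I$.
\item Every input distribution $P$ is \emph{near}, meaning that $P\ge Q/2$ and $r_P(\rho)=R$ for some $\rho\in\mathcal I$, or else satisfies $E_{\rm sp}(P,R-\eta)\le E(R)-\eta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The proof is deferred to the Appendix.
\end{IEEEproof}

We now come to the main step of the converse. Fix a codebook, a set $\M$ of messages, and a positive distribution $\mu$ with $\gamma=\gamma(\mu)>0$. For $m\in\M$, write
\begin{equation}
\ell_m(\by)=\log\frac{W^n(\by|\bx^{(m)})}{\mu^n(\by)}\in[-\infty,\infty).
\end{equation}
The following lemma says that these numbers rarely leave a gap just below a prescribed level.

\begin{lem}\label{lem:chain}
Assume (A1) and (A3). For $t\in\mathbb R$ and $1\le T\le\sqrt n$, let $\mathcal G_t$ be the set of $\by$ such that $\ell_m(\by)\in(t-1,t]$ for some $m\in\M$, and $\ell_m(\by)\in(t-T,t-1]$ for no $m\in\M$. Then
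\begin{equation}
\mu^n(\mathcal G_t)\le K/T,
\end{equation}
with $K$ uniform over any compact set of positive distributions $\mu$ with $\gamma(\mu)>0$.
\end{lem}
\begin{IEEEproof}
Draw $\bY\sim\mu^n$, and list the $N$ positions with $Y_j\in\{a,b\}$ in uniformly random order. For $0\le j\le N$, form $\bY^{(j)}$ from $\bY$ by writing $b$ in the first $j$ listed positions and $a$ in the remaining listed positions. Let $\pi_N$ be the binomial mass function with parameters $N$ and $\mu(b)/(\mu(a)+\mu(b))$. If $j$ is drawn from $\pi_N$, then $\bY^{(j)}$ has law $\mu^n$. Hence
\begin{equation}\label{eq:lym}
\mu^n(\mathcal G_t)=\EE\Big[\sum_{j=0}^N\pi_N(j)\,\mathbf 1\{\bY^{(j)}\in\mathcal G_t\}\Big].
\end{equation}

Changing one output letter from $a$ to $b$ keeps a feasible codeword feasible, by (A3), and lowers its $\ell_m$ by exactly $\gamma$, by (A1). So if $\bY^{(j)}\in\mathcal G_t$ and $1\le d\gamma\le T-1$, then some $\ell_m(\bY^{(j+d)})$ lies in $(t-T,t-1]$, and $\bY^{(j+d)}\notin\mathcal G_t$.

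Split the integers into consecutive blocks of length $D=\lfloor(T-1)/\gamma\rfloor+1\ge T/(1+\gamma)$. By the previous paragraph, each block contains at most $\lceil1/\gamma\rceil$ indices $j$ with $\bY^{(j)}\in\mathcal G_t$. The maximum of $\pi_N$ on a block is at most its average plus its variation on that block. Since $\pi_N$ is unimodal, the sum in \eqref{eq:lym} is therefore at most
\begin{equation}
\lceil1/\gamma\rceil\Big(\frac1D+2\max_j\pi_N(j)\Big)\le\frac KT+\frac K{\sqrt{N+1}}.
\end{equation}
As $N$ is binomial with mean at least $cn$, we have $\EE[1/(N+1)]\le K/n$. Jensen's inequality and $T\le\sqrt n$ complete the proof.
\end{IEEEproof}

Given that $m$ is sent, let $p_{e,m}$ be the probability that $m$ is not returned. Let $p_m^+$ be the probability that the decoder returns a message whose likelihood is \emph{strictly larger} than that of $m$. The average $p^+$ of the $p_m^+$ over all messages satisfies $p^+\le p_u\le p_e$.

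\begin{lem}\label{lem:oneshot}
In the setting of Lemma~\ref{lem:chain}, every decoder satisfies
\begin{equation}\label{eq:oneshot}
\sum_{m\in\M}W^n\big(\ell_m\le t\,\big|\,\bx^{(m)}\big)\le\sum_{m\in\M}\big(p_{e,m}+e^Tp_m^+\big)+\frac{Ke^t}T.
\end{equation}
\end{lem}
\begin{IEEEproof}
By linearity we may assume that the decoder is deterministic. The left side is the sum of $W^n(\by|\bx^{(m)})$ over the pairs $(m,\by)$ with $-\infty<\ell_m(\by)\le t$. Pairs in which $\by$ is not decoded to $m$ contribute at most $\sum_{m\in\M}p_{e,m}$. Each $\by$ occurs in at most one of the remaining pairs.

Consider a remaining pair for which some $m'\in\M$ has $0<\ell_m(\by)-\ell_{m'}(\by)<T$. Then $W^n(\by|\bx^{(m)})\le e^TW^n(\by|\bx^{(m')})$, and $\by$ is counted in $p^+_{m'}$. Such pairs contribute at most $e^T\sum_{m'\in\M}p^+_{m'}$.

For any other remaining pair, let $j\ge0$ be the integer with $\ell_m(\by)\in(t-j-1,t-j]$. Then $\by\in\mathcal G_{t-j}$. By Lemma~\ref{lem:chain}, these pairs contribute at most $\sum_{j\ge0}e^{t-j}\mu^n(\mathcal G_{t-j})\le Ke^t/T$.
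\end{IEEEproof}

For comparison, disjointness of the decoding regions alone gives the classical bound
\begin{equation}\label{eq:classical}
\sum_{m\in\M}W^n\big(\ell_m\le t\,\big|\,\bx^{(m)}\big)\le\sum_{m\in\M}p_{e,m}+e^t,
\end{equation}
which holds for any $\mu$. Lemma~\ref{lem:oneshot} gains a factor of order $T$ in the last term.

\subsection{Proof of the Upper Bounds}\label{sec:upper}

We follow the two-step analysis of \cite{SMG}, applied to conditioned ensembles in the spirit of cost-constrained random coding \cite{SMGjournal}. In this subsection $\rho=\hr$, and we drop the subscripts on $i$, $\mu$ and $V$. Define
\begin{equation}
\mathcal T_n=\big\{\bx:\|\hat P_{\bx}-Q\|^2\le2/n\big\},\qquad
\mathcal F_n=\big\{\by:\hat P_{\by}\ge\mu/2\big\}.
\end{equation}
Markov's inequality gives $Q^n(\mathcal T_n)\ge\frac12$. On $\mathcal T_n$, each of $h^n$ and $u^n$ ranges over an interval of length at most $K\sqrt n$. Since $QV=\mu$, Hoeffding's inequality gives $V^n(\mathcal F_n^c|\bx)\le e^{-cn}$ for $\bx\in\mathcal T_n$.

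Fix $\by\in\mathcal F_n$, and let $\tilde{\bX}$ have independent letters with laws $Q(x)e^{i(x,y_j)}$. The $j$-th law has support $\X(y_j)$, so $\mathrm{Var}[i^n(\tilde{\bX},\by)]\ge cn$ by (A2). Summing the first part of Lemma~\ref{lem:sum} over unit intervals gives
\begin{equation}\label{eq:tail}
Q^n\big[i^n(\cdot,\by)\ge t\big]=\EE\Big[e^{-i^n(\tilde{\bX},\by)}\mathbf 1\{i^n(\tilde{\bX},\by)\ge t\}\Big]\le\frac K{\sqrt n}e^{-t}.
\end{equation}

Now draw the codewords independently from $Q^n(\cdot|\mathcal S)$, where $\mathcal S\subseteq\mathcal T_n$ and $Q^n(\mathcal S)\ge1/n$. Suppose that, for some $\beta\ge1/n$, a random codeword $\bar{\bX}$ satisfies
\begin{equation}\label{eq:beta}
\PP\big[i^n(\bar{\bX},\by)\ge t\big]\le\beta e^{-t}\qquad\text{for all $t$ and all }\by\in\mathcal F_n.
\end{equation}
For $\by\notin\mathcal F_n$, Markov's inequality gives the same bound with $n$ in place of $\beta$. Let $\Pi(\theta)$ be the probability that some other codeword has at least $e^\theta$ times the likelihood of the transmitted one. We claim that
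\begin{equation}\label{eq:Pi}
\Pi(\theta)\le\frac K{\sqrt n}\big(\beta e^{-s\theta}\big)^{\hr}e^{-nE(R)}.
\end{equation}

To see this, condition on the transmitted word $\bx$, and put $S=i^n(\bx,\bY)$ and $z=nR+\log\beta-s\theta$. A competitor $\bar{\bx}$ has the required likelihood exactly when $i^n(\bar{\bx},\bY)\ge S+s\theta$. Given $\bY\in\mathcal F_n$, the truncated union bound is thus $\min\{1,e^{z-S}\}$. Given $\bY\notin\mathcal F_n$, it is at most $(n^2e^{z-S})^{\hr}$. Changing measure by \eqref{eq:tilt}, the conditional probability given $\bx$ is at most
\begin{equation}
e^{\hr z-nE_0(\hr)}\Big(\EE_{V^n(\cdot|\bx)}\Big[\min\big\{e^{\hr(S-z)},e^{-(1-\hr)(S-z)}\big\}\Big]+n^2e^{-cn}\Big).
\end{equation}
By \eqref{eq:gamma}, $S$ has variance at least $cn$ under $V^n(\cdot|\bx)$. Since $0<\hr<1$, summing over unit intervals bounds the expectation by $K/\sqrt n$. This proves \eqref{eq:Pi}.

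\emph{Theorem~\ref{thm:erasure}.} Call $\lfloor h^n(\bx)\rfloor$ the \emph{level} of $\bx$. Let $\Delta=\lceil K_1\lambda\rceil$, where the constant $K_1$ is so large that $\hr sK_1\ge1$ and any two levels in $\mathcal T_n$ differ by less than $K_1\sqrt n$. Partition $\mathcal T_n$ according to the level modulo $\Delta$, and let $\mathcal S$ be the most probable part. Then $Q^n(\mathcal S)\ge1/(2\Delta)$, so \eqref{eq:tail} gives \eqref{eq:beta} with $\beta=K\lambda/\sqrt n$.

The decoder returns the feasible codeword of highest level if it is unique, and erases otherwise. Among feasible codewords, the likelihood is proportional to $e^{h^n(\bx)}$. A failure requires a feasible competitor whose level is at least that of the transmitted word, and an undetected error requires one whose level is higher by at least $\Delta$. Hence
\begin{equation}
\EE[p_e]\le\Pi(-1),\qquad\EE[p_u]\le\Pi(\Delta-1).
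\end{equation}
Let $p$ denote the right side of \eqref{eq:main}. By \eqref{eq:Pi}, $\EE[p_e]\le Kp$ and $\EE[p_u]\le Ke^{-\lambda}p$. If $\lambda<\sqrt n$, then $e^{-\lambda}\le\delta$. If $\lambda=\sqrt n$, then $\mathcal S$ has a single level and $p_u=0$. In both cases, Markov's inequality yields one code with $p_e\le3Kp$ and $p_u\le3K\delta p$.

\emph{Theorem~\ref{thm:metric}.} The code just built for $\delta=0$ is decoded only when a single codeword is feasible, and then every admissible metric decodes correctly. The order $n^{-1/2}$ is therefore achievable for every $q$. If $q$ is equivalent to $W^\tau$ with $\tau>0$, the decoder is ML, and the case $\delta=1$ gives the order $n^{-(1+\hr)/2}$.

Suppose finally that $q$ is equivalent to no power of $W$. By (A2), the vectors
\begin{equation}
\big(h(x)-h(\bar x),\,u(x)-u(\bar x)\big),\qquad x,\bar x\in\X(y),\ y\in\Y,
\end{equation}
then span $\mathbb R^2$. The same is true of the corresponding differences of the pair $(i(\cdot,y),u-h)$, because $i(x,y)-i(\bar x,y)=s(h(x)-h(\bar x))$. Choose an integer $j$ such that
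\begin{equation}
\mathcal S=\big\{\bx\in\mathcal T_n:j\le u^n(\bx)-h^n(\bx)<j+1\big\}
\end{equation}
has $Q^n(\mathcal S)\ge c/\sqrt n$. Every output letter occurs at least $cn$ times in a word $\by\in\mathcal F_n$. The third part of Lemma~\ref{lem:sum} therefore applies to the pair $(i^n(\tilde{\bX},\by),u^n(\tilde{\bX})-h^n(\tilde{\bX}))$, and the change of measure in \eqref{eq:tail} gives
\begin{equation}
Q^n\big[\mathcal S\cap\{i^n(\cdot,\by)\ge t\}\big]\le\frac Kn e^{-t}.
\end{equation}
Thus \eqref{eq:beta} holds with $\beta=K/\sqrt n$. An error requires a feasible competitor with $u^n(\bar{\bx})\ge u^n(\bx)$, which on $\mathcal S$ implies $h^n(\bar{\bx})>h^n(\bx)-1$. Hence $\EE[p_e]\le\Pi(-1)\le Kn^{-(1+\hr)/2}e^{-nE(R)}$.

\subsection{Proof of the Lower Bounds}\label{sec:lower}

We show that every code and decoder satisfy
\begin{equation}\label{eq:converse}
p_e+e^Tp^+\ge c\,\frac{T^{\hr}}{n^{\frac12(1+\hr)}}\,e^{-nE(R)}\qquad\text{for all }1\le T\le\sqrt n.
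\end{equation}

This suffices. Taking $T=\lambda$ gives the lower bound in Theorem~\ref{thm:erasure}, since $e^\lambda\delta\le e$. Taking $T=1$ gives the second case of Theorem~\ref{thm:metric}. For the first case, let $q$ be equivalent to $W^\tau$ with $\tau\le0$, and modify the decoder to erase on ties. This at most doubles $p_e$. A wrong message is now returned only if its metric is strictly larger than that of the transmitted word, so its likelihood cannot be larger. Thus $p^+=0$, and we take $T=\sqrt n$.

To prove \eqref{eq:converse}, we may assume by linearity that the decoder is deterministic. As in \cite{SGB}, we fit the tilting parameter to the type of each codeword, and as in \cite{TT}, we use a grid of auxiliary output distributions with spacing $1/\sqrt n$.

Let $\kappa\in(0,1)$ be a constant to be chosen, and put $z=\log(\kappa T/\sqrt n)$. For large $n$ we have $-\sqrt n\le z\le0$. For the integers $k$ with $\rho_k=\hr+k/\sqrt n\in\mathcal I$, define
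\begin{equation}
b_k=nR+z-|k|,\qquad t_k=(1+\rho_k)b_k-nE_0(\rho_k).
\end{equation}

Consider a codeword $\bx^{(m)}$ whose type $P$ is near. Assign it an index $k$ such that $\rho_k$ is within $1/\sqrt n$ of a solution of $r_P(\rho)=R$. Under $V_{\rho_k}^n(\cdot|\bx^{(m)})$, the sum $S=i^n_{\rho_k}(\bx^{(m)},\bY)$ has mean $nr_P(\rho_k)$. By the first part of Lemma~\ref{lem:tilt}, and since $|z|,|k|\le\sqrt n$, this mean is within $K\sqrt n$ of $b_k$. The variance is at least $cn$, by \eqref{eq:gamma} and $P\ge Q/2$. Lemma~\ref{lem:sum} therefore provides a constant $L$, independent of $\kappa$, such that $S\in(b_k-L,b_k]$ with probability at least $1/\sqrt n$. Defining $\ell_m$ with $\mu=\mu_{\rho_k}$ and using \eqref{eq:tilt}, we obtain
\begin{equation}\label{eq:wk}
W^n\big(\ell_m\le t_k\,\big|\,\bx^{(m)}\big)\ge w_k,\qquad\text{where }w_k=\frac{e^{-L}}{\sqrt n}\,e^{\rho_kb_k-nE_0(\rho_k)}.
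\end{equation}
The second part of Lemma~\ref{lem:tilt} and $|z|\le\sqrt n$ give
\begin{equation}
\rho_kb_k-nE_0(\rho_k)\ge-nE(R)+\hr z+ck^2-2|k|.
\end{equation}
Hence there is a constant $c_1\in(0,1)$ such that, for all $k$,
\begin{equation}\label{eq:w}
w_k\ge w,\qquad\text{where }w=\frac{c_1}{\sqrt n}\,e^{\hr z-nE(R)}.
\end{equation}

Call a message \emph{good} if $p_{e,m}+e^Tp_m^+\le w/2$. Let $\M_k$ be the set of good messages of near type with index $k$. The distributions $\mu_\rho$, $\rho\in\mathcal I$, form a compact set on which $\gamma>0$. Lemma~\ref{lem:oneshot} and \eqref{eq:wk} therefore give $|\M_k|w_k/2\le Ke^{t_k}/T$. It follows that
\begin{equation}
\sum_k|\M_k|\le\frac{K\sqrt n}T\sum_ke^{b_k}\le K\kappa e^{nR},
\end{equation}
with $K$ independent of $\kappa$. We fix $\kappa$ so that this is at most $M/4$.

For the other types we use the sphere-packing bound \cite[Ch.~10]{CK}. For each $R'>0$ and $\xi>0$, and all large $n$, any code of constant composition $P$ with at least $e^{n(R'+\xi)}$ codewords has maximal error probability at least $\exp\{-n(1+\xi)(E_{\rm sp}(P,R')+\xi)\}$, uniformly in $P$. Good messages have $p_{e,m}\le e^{-nE(R)}$. Taking $R'=R-\eta$ and $\xi$ small, the third part of Lemma~\ref{lem:tilt} shows that a type that is not near has fewer than $e^{n(R-\eta/2)}$ good messages. There are polynomially many types, so together they have at most $M/4$ good messages.

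At least half of the messages are therefore not good, and $p_e+e^Tp^+\ge w/4$. By \eqref{eq:w} and the definition of $z$, this is \eqref{eq:converse}. Theorems~\ref{thm:metric} and~\ref{thm:erasure} are proved.

We note that a constant-composition code has $p^+=0$ under any decoder, by (A1). So \eqref{eq:converse} also shows that on these channels such codes are worse than the best codes by a factor of at least $cn^{\hr/2}$, even under ML decoding. The constant-composition bounds of \cite{AWsp,Nakiboglu} do not detect this loss.

\subsection{Proof of Theorem \ref{thm:third}}\label{sec:third}

Let $Q$ now achieve capacity, and put $\mu=QW$ and $i=\log(W/\mu)$. These are the earlier objects at $\rho=0$, with $s=1$ and $V=W$, and both \eqref{eq:gamma} and \eqref{eq:tail} remain valid. Since $Q$ has full support, $\EE[i(x,Y)\,|\,X=x]=C$ for every $x$. The dispersion $\sigma^2=\sum_xQ(x)\mathrm{Var}[i(x,Y)\,|\,X=x]$ is positive by \eqref{eq:gamma}. Write $t^*=nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)$.

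For achievability, let $\mathcal S$ be the most probable level in $\mathcal T_n$, so that $Q^n(\mathcal S)\ge c/\sqrt n$ and \eqref{eq:beta} holds with $\beta=K$. Use erasures-only decoding. A feasible competitor has $i^n(\bar{\bx},\by)>i^n(\bx,\by)-1$. Given the transmitted word $\bx$, the average erasure probability is therefore at most
\begin{equation}
\EE\big[\min\{1,KMe^{-i^n(\bx,\bY)}\}\big]+e^{-cn}\le\PP\big[i^n(\bx,\bY)\le\log(KM)\big]+\frac K{\sqrt n},
\end{equation}
by Lemma~\ref{lem:sum}. For $\bx\in\mathcal T_n$, the sum $i^n(\bx,\bY)$ has mean $nC$ and standard deviation $\sigma\sqrt n+O(1)$. By the Berry--Esseen theorem, the bound is at most $\epsilon$ when $\log M\le t^*-K_2$, for a large constant $K_2$.

For the converse, note that $I(P,W)=C-D(PW\|\mu)$ for every $P$. Uniqueness and full support of $Q$ thus force the rows of $W$ to be linearly independent. Pinsker's inequality then gives
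\begin{equation}\label{eq:quad}
I(P,W)\le C-c_2\|P-Q\|^2
\end{equation}
for some $c_2>0$. Take a code with $p_e\le\epsilon$ and $p_u=0$, and fix a small $\eta>0$.

If a codeword has type $P$ with $\|P-Q\|\le\eta$, assign it a vector $k\in\mathbb Z^{\X}$ with zero sum such that $P_k=Q+k/\sqrt n$ is within $K/\sqrt n$ of $P$. Define $\ell_m$ using the output distribution $P_kW$. For small $\eta$, these distributions lie in a compact set on which $\gamma>0$. Given $\bx^{(m)}$, the mean of $\ell_m(\bY)$ is
\begin{equation}
nI(P,W)+nD(PW\|P_kW)\le nC-c\|k\|^2+K.
\end{equation}
Its standard deviation is $\sigma\sqrt n+O(1+\|k\|)$, and lies between $\frac12\sigma\sqrt n$ and $2\sigma\sqrt n$. Put $t_k=t^*+K_3-\|k\|$. The standardized value of $t_k$ is then at least $\Phi^{-1}(\epsilon)+(K_3-K)/(2\sigma\sqrt n)$. For a large constant $K_3$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:eps}
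W^n\big(\ell_m\le t_k\,\big|\,\bx^{(m)}\big)\ge\epsilon+1/\sqrt n.
\end{equation}
We apply Lemma~\ref{lem:oneshot} with $T=\sqrt n$ to the messages of each index $k$.

For each remaining type $P$, we apply \eqref{eq:classical} with output distribution $PW$ and $t=n(C-c_2\eta^2/2)$. The variance of $\ell_m$ is at most $Kn$, uniformly in $P$, so \eqref{eq:quad} and Chebyshev's inequality give \eqref{eq:eps} with $t$ in place of $t_k$. Adding all these bounds yields
\begin{equation}
M\Big(\epsilon+\frac1{\sqrt n}\Big)\le M\epsilon+\frac K{\sqrt n}\sum_ke^{t_k}+(n+1)^{|\X|}e^{n(C-c_2\eta^2/2)}.
\end{equation}
Since $\sum_ke^{-\|k\|}<\infty$, we conclude that $M\le Ke^{t^*}$.

\appendix

We prove Lemma~\ref{lem:tilt}, and then verify (A3) for acyclic channels.

By (B1), there is $\xi_0>0$ such that, for all $\rho\ge0$ and $|\xi|\le\xi_0$,
\begin{equation}
E_0(\rho)-\rho R\le E(R+\xi)+\rho\xi\le E(R)+(\rho-\hr)\xi+K\xi^2.
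\end{equation}
Minimizing over $\xi$ gives
\begin{equation}\label{eq:decay}
E_0(\rho)-\rho R\le E(R)-c\min\{(\rho-\hr)^2,1\}.
\end{equation}
This proves the second property. As $E_0$ is continuous, it also shows that $E(R)=E_0(\hr)-\hr R$.

For a maximizer $Q_\rho$ of full support, the optimality conditions \cite[Thm.~5.6.5]{Gallager} state that, for every $x$,
\begin{equation}
\sum_yW(y|x)^s\Big(\sum_{\bar x}Q_\rho(\bar x)W(y|\bar x)^s\Big)^\rho=e^{-E_0(\rho)}.
\end{equation}
Equivalently, $V_\rho$ is a channel. At $\rho=\hr$, the rows $W(\cdot|x)^s$ are linearly independent. Indeed, if $\sum_xv(x)W(\cdot|x)^s=0$, the optimality conditions give $\sum_xv(x)=0$. Then $Q+\xi v$ is also a maximizer for small $\xi$, and (B2) forces $v=0$.

The convex function $P\mapsto e^{-E_0(P,\hr)}$ therefore has a positive definite Hessian at $Q$. By the implicit function theorem, its stationary point on the simplex extends to a continuously differentiable family $Q_\rho$ of full support, for $\rho$ in some interval $\mathcal I$ around $\hr$. Each $Q_\rho$ is optimal by convexity. This proves the first property.

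For the third property, let $F(P,\rho)=\min_V\{D(V\|W|P)+\rho I(P,V)\}$. We use the standard relations \cite[Ch.~10]{CK}
\begin{equation}\label{eq:std}
E_{\rm sp}(P,R)=\sup_{\rho\ge0}\,\{F(P,\rho)-\rho R\},\qquad E_0(P,\rho)\le F(P,\rho)\le E_0(\rho).
\end{equation}
For $\rho\in\mathcal I$, \eqref{eq:tilt} gives $D(V_\rho\|W|P)=E_0(\rho)-\rho r_P(\rho)$. Also $I(P,V_\rho)=r_P(\rho)-D(PV_\rho\|\mu_\rho)$. Choosing $V=V_\rho$ in the definition of $F$, we find for every $\rho'\ge0$ that
\begin{equation}\label{eq:F}
F(P,\rho')-\rho'R\le E_0(\rho)-\rho R+(\rho'-\rho)\big(r_P(\rho)-R\big)-\rho'D(PV_\rho\|\mu_\rho).
\end{equation}

First take $P=Q$ and $\rho'=\hr$. The left side is at least $E(R)$ by \eqref{eq:std}, so \eqref{eq:decay} gives $(\hr-\rho)(r_Q(\rho)-R)>0$ at both endpoints of $\mathcal I$. These strict inequalities persist for $P$ in an open neighborhood $\mathcal N$ of $Q$, which we choose so that $P\ge Q/2$ on $\mathcal N$. By the intermediate value theorem, every $P\in\mathcal N$ is near.

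Next take $P\notin\mathcal N$ and $\rho'=\rho\in\mathcal I$. The right side of \eqref{eq:F} is continuous in $(P,\rho)$. It is less than $E(R)$ for $\rho\ne\hr$, by \eqref{eq:decay}. It is also less than $E(R)$ for $\rho=\hr$, because linear independence gives $PV_{\hr}\ne QV_{\hr}=\mu_{\hr}$. By compactness it is bounded away from $E(R)$. For $\rho\notin\mathcal I$, the same holds for $F(P,\rho)-\rho R$ by \eqref{eq:decay} and \eqref{eq:std}. Hence $E_{\rm sp}(P,R)\le E(R)-\eta_1$ for all $P\notin\mathcal N$, with $\eta_1>0$ fixed.

Fix $R_1\in(R_{\rm cr},R)$. Since $E_{\rm sp}(P,\cdot)$ is convex and $E_{\rm sp}(P,R_1)\le E(R_1)<\infty$, we have
\begin{equation}
E_{\rm sp}(P,R-\eta)\le E(R)-\eta_1+\frac{\eta E(R_1)}{R-R_1}\le E(R)-\eta
\end{equation}
for small $\eta$. This completes the proof of Lemma~\ref{lem:tilt}.

Finally, suppose that the transition graph is acyclic. By (A2), some component has $n_X\ge2$ inputs. If this component has $n_Y$ outputs, it has $n_X+n_Y-1$ edges. Were all its outputs of degree at least two, we would have $n_X>n_Y$. This contradicts the linear independence of the rows, shown above under (B2) and in Section~\ref{sec:third} under the assumptions of Theorem~\ref{thm:third}. So the component has an output $a$ with $\X(a)=\{x\}$. Since it is connected and has a second input, $x$ shares some output $b$ with another input. Then $\X(a)\subsetneq\X(b)$, which is (A3).

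\begin{thebibliography}{99}
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol. 10, 1967.
\bibitem{Elias} P. Elias, ``Coding for two noisy channels,'' in \emph{Third London Symp. Inf. Theory}, 1955.
\bibitem{Dobrushin} R. L. Dobrushin, ``Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix,'' \emph{Theory Probab. Appl.}, vol. 7, 1962.
\bibitem{AWrc} Y. Altu\u{g} and A. B. Wagner, ``Refinement of the random coding bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014, arXiv:1312.6875.
\bibitem{AWsym} Y. Altu\u{g} and A. B. Wagner, ``On exact asymptotics of the error probability in channel coding: Symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021. See also arXiv:1309.5126.
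\bibitem{AWsp} Y. Altu\u{g} and A. B. Wagner, ``Refinement of the sphere-packing bound: Asymmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Nakiboglu} B. Nakibo\u{g}lu, ``A simple derivation of the refined sphere packing bound under certain symmetry hypotheses,'' arXiv:1904.12780.
\bibitem{Honda} J. Honda, ``Comprehensive analysis on exact asymptotics of random coding error probability,'' arXiv:1707.04401.
\bibitem{SMG} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``A derivation of the asymptotic random-coding prefactor,'' arXiv:1306.6203.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{PS} M. S. Pinsker and A. Yu. Sheverdyaev, ``Transmission capacity with zero error and erasure,'' \emph{Probl. Inf. Transm.}, vol. 6, 1970.
\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
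\bibitem{SMGcc} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``Refinements of the third-order term in the fixed error asymptotics of constant-composition codes,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2015.
\bibitem{TM} V. Y. F. Tan and P. Moulin, ``Fixed error probability asymptotics for erasure and list decoding,'' arXiv:1402.4881.
\bibitem{BLS} C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' arXiv:1309.4930.
\bibitem{Lubell} D. Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol. 1, 1966.
\bibitem{Katona} G. O. H. Katona, ``Families of subsets having no subset containing another one with small difference,'' \emph{Nieuw Arch. Wisk.}, vol. 20, 1972.
\bibitem{Thesis} Y. Polyanskiy, ``Channel coding: Non-asymptotic fundamental limits,'' Ph.D. dissertation, Princeton University, 2010.
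\bibitem{TT} M. Tomamichel and V. Y. F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{SMGjournal} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014, arXiv:1303.6166.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\end{thebibliography}
\end{document}
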